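\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Combinatorial Proof of Approximation Bounds for Weighted
Coflow Completion Time in Heterogeneous Parallel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coflow is a group of data transfers that is finished only when all of them
are. We consider offline scheduling of coflows with arbitrary release times on
$m$ parallel network cores of different speeds, where every flow uses one core
and the objective is the total weighted completion time. Chen (2022) gave the
approximation ratio $O(\log m/\log\log m)$ for divisible coflows, whose flows
may use different cores, and $O(m(\log m/\log\log m)^2)$ for indivisible
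coflows. We give a short, self-contained proof of both results, with the ratios
$26$ and $4m+1$ when preemption is allowed, and $42$ and $40m+2$ when it is not.
A constant ratio for divisible coflows was recently obtained by iterative
rounding of a linear program. Our algorithms solve no linear program, and they
group neither cores by speed nor flows by time interval.
\end{abstract}

\section{Introduction}\label{sec:intro}
A data-parallel job in a data center often cannot continue until a whole batch
of transfers between its servers has arrived. Such a batch is called a
coflow~\cite{CS12}. When several generations of switches are in service
together, the servers are connected by several network cores of different
speeds, which form a heterogeneous parallel network~\cite{Weaver}. A scheduler
must then choose both a core and a transmission time for every flow.

Chen~\cite{Chen22} studied two versions of this problem, with release times and
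with the total weighted completion time as the objective. An \emph{indivisible}
coflow sends all of its flows through one core. A \emph{divisible} coflow may
choose a core separately for each flow. The main result of~\cite{Chen22} is that
the two versions can be approximated in polynomial time within
$O(m(\log m/\log\log m)^2)$ and $O(\log m/\log\log m)$, respectively, where $m$
is the number of cores.

This paper gives an elementary proof of that result, with smaller ratios. A
greedy rule first gives each coflow a target time. For indivisible coflows, it
is enough to use the fastest core and to follow the order of the targets. For
divisible coflows, we hold each coflow back for six times its target. We then
place the flows from largest to smallest, each on the core where it finishes
first.

\subsection{Related Work}
On one core, the ratio $5$ with release times was obtained by Shafiee and
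Ghaderi~\cite{SG18} and by Ahmadi \textit{et al.}~\cite{AKPY20}, and it has since
been improved~\cite{RS25}. On identical cores, Chen~\cite{ChenId} gave the ratios
$6-2/m$ for divisible and $4m+1$ for indivisible coflows. On heterogeneous cores,
Huang \textit{et al.}~\cite{Weaver} gave an $O(m)$-approximation for one coflow.

Apart from~\cite{Chen22}, the closest work is a recent paper of
Chen~\cite{Chen26}, which builds on~\cite{Chen25}. For divisible coflows with
release times it obtains the ratio $8\min\{\tau,4\}\le 32$, where $\tau$ is the
largest number of flows at a port. It rounds an interval-indexed linear program
by iterative relaxation. An earlier preprint~\cite{Chen23} states the ratio
$3+\epsilon$ by randomized rounding. Its analysis takes the expected completion
time of a coflow to be the largest expected completion time of its flows. In
general the latter is only a lower bound on the former, so we use~\cite{Chen26}
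as the point of comparison. For groups of jobs on machines of different speeds,
where a job occupies one machine rather than two ports, see Murray
\textit{et al.}~\cite{MKC16} and Lindermayr \textit{et al.}~\cite{LLM25}. The
latter paper gives a general reduction to makespan by linear programming and
doubling.

Several of our ingredients are known, although we prove everything we use.
Lemma~\ref{lem:star} combines the single-machine inequality of
Queyranne~\cite{Que93} with the classical makespan bound for machines of
different speeds~\cite{HLS77}, which is also used in~\cite{LLM25}.
Algorithm~\ref{alg:target} is the primal-dual rule of Mastrolilli
\textit{et al.}~\cite{MQSSU10}, run on a larger family of constraints. That rule
was applied to coflows in~\cite{AKPY20,Sincronia,ChenPD}.
Lemma~\ref{lem:indiv} is the single-core argument of~\cite{SG18}. Placing large
jobs first and summing over the fastest machines comes from the analysis of the
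longest-processing-time rule~\cite{GIS77,Woe00}, and this order was used for
flows in~\cite{Weaver,CC23}. Deliberate waiting before greedy scheduling appears,
for example, in the work of Gandhi \textit{et al.}~\cite{GHKS06} on data
migration.

\subsection{Our Contributions}
Let $\rho\le m$ be the total speed of the cores divided by the largest speed. For
arbitrary speeds, weights and release times, we obtain deterministic
polynomial-time offline algorithms with the following ratios.
\begin{itemize}
\item Indivisible coflows: $4\rho+1\le 4m+1$ with preemption
(Theorem~\ref{thm:indiv}), and $40\rho+2$ without it (Theorem~\ref{thm:np}).
\item Divisible coflows: $26$ with preemption (Theorem~\ref{thm:div}), and $42$
without it (Theorem~\ref{thm:np}).
\end{itemize}
The new step is Lemma~\ref{lem:div}. It shows that, once the coflows are delayed,
one greedy pass over the flows can replace both the rounding of a linear program
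and the reduction to makespan.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:indiv} computes the
targets and applies them to indivisible coflows, and Section~\ref{sec:div}
applies them to divisible coflows. Section~\ref{sec:disc} compares the proof with
earlier ones, and Section~\ref{sec:concl} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}
There are $N$ input ports, $N$ output ports, and $m$ cores with speeds
$s_1\ge\dots\ge s_m>0$. Every port has a link of capacity $s_k$ to core $k$. For
an integer $h\ge1$, put
\[
S_h=s_1+\dots+s_{\min\{h,m\}},\qquad\text{so that}\qquad \rho=S_m/s_1\le m .
\]
Let $\mathcal F$ be a set of $n$ coflows. A coflow $f$ has a weight $w_f>0$ and a
release time $r_f\ge0$, and we identify it with the nonempty set of its flows. A
flow $e=(i,j,f)$ must carry $d_e>0$ units of data from input port $i$ to output
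port $j$. For a set $H$ of flows, let $d(H)=\sum_{e\in H}d_e$. All input numbers
are rational.

A schedule assigns each flow to one core and transmits it there, possibly with
interruptions, no earlier than the release time of its coflow. On core $k$, the
total rate at any port is at most $s_k$ at all times. The completion time $C_f$
is the time at which the last flow of $f$ finishes, and the cost is
$\sum_f w_fC_f$. This is the divisible problem, and $\OPT$ denotes its optimal
cost. The indivisible problem also requires the flows of each coflow to use a
common core, so its optimal cost is at least $\OPT$. Since $C_f\ge r_f$,
\begin{equation}\label{eq:release}
\sum_f w_fr_f\le\OPT .
\end{equation}

We build schedules one flow at a time and never move an earlier flow. To
\emph{insert} $e=(i,j,f)$ \emph{on core $k$ from time $R$} is to transmit $e$ at
rate $s_k$, until it finishes, at all moments from $R$ on at which no earlier
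flow uses port $i$ or port $j$ on core $k$. An insertion adds at most two event
times to the schedule, namely $R$ and the finishing time of $e$. Every event time
is an integer combination of the values $R$ and $d_e/s_k$ used so far. Hence
insertions take polynomial time.

\section{Approximation Algorithm for Indivisible Coflow Scheduling}
\label{sec:indiv}
We begin with a lower bound that serves both problems. A \emph{star} is a
nonempty set of flows that have a port in common. For a star $H$, let
\[
b(H)=d(H)/S_{|H|}.
\]

\begin{lem}\label{lem:star}
For every schedule and every star $H$, we have
$\sum_f d(H\cap f)\,C_f\ge \frac12\, d(H)\,b(H)$.
\end{lem}
\begin{proof}
Let $h=|H|$. The flows of $H$ use at most $h$ cores and share a port, so their
total rate never exceeds $S_h$. Let $d_1,\dots,d_h$ be their sizes in order of
completion. The $a$-th flow, and hence its coflow, finishes no earlier than
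$(d_1+\dots+d_a)/S_h$. The left-hand side is therefore at least
$\sum_{a} d_a(d_1+\dots+d_a)/S_h\ge d(H)^2/(2S_h)$.
\end{proof}

Algorithm~\ref{alg:target} turns this bound into a target time $T_f$ for each
coflow. Each round finds the remaining star with the largest value of $b$. It
charges the coflows in proportion to their data in that star until one of them
has used up its weight, and then removes that coflow.

\begin{algorithm}[ht]
\caption{target-times}\label{alg:target}
\begin{algorithmic}[1]
\STATE $U\gets\mathcal F$, and $v_f\gets w_f$ for all $f\in\mathcal F$
\FOR{$u=1,\dots,n$}
\STATE among the stars formed from flows of coflows in $U$, let $H_u$ maximize $b$
\STATE among the coflows $f$ that meet $H_u$, let $f_u$ minimize
       $v_f/d(H_u\cap f)$, and let $y_u$ be the minimum
\STATE $v_f\gets v_f-y_u\,d(H_u\cap f)$ for all $f\in U$
\STATE $T_{f_u}\gets b(H_u)$ and $U\gets U\setminus\{f_u\}$
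\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:target}
Algorithm~\ref{alg:target} runs in polynomial time, and its targets have the
following properties.
\begin{enumerate}
\item[(a)] If every coflow $f$ that meets a star $H$ has $T_f\le t$, then
$d(H)\le S_{|H|}\,t$.
\item[(b)] $\sum_f w_fT_f\le 2\,\OPT$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $u$ be the first round that removes a coflow meeting $H$. Then $H$ is a
candidate in round $u$, so $b(H)\le b(H_u)=T_{f_u}\le t$.

(b) The values $v_f$ stay nonnegative, so $y_u\ge0$. A coflow $f$ has $v_f=0$
when it is removed, and it meets no later star. Hence
\begin{equation}\label{eq:weights}
w_f=\sum_u y_u\,d(H_u\cap f)\qquad\text{for all } f\in\mathcal F.
\end{equation}
Since $U$ shrinks, $b(H_1)\ge\dots\ge b(H_n)$. Thus $T_f\le b(H_u)$ whenever $f$
meets $H_u$. For the completion times $C_f$ of any schedule, we obtain
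\begin{align*}
\sum_f w_fT_f&=\sum_u y_u\sum_f d(H_u\cap f)\,T_f
 \le\sum_u y_u\,d(H_u)\,b(H_u)\\
&\le 2\sum_u y_u\sum_f d(H_u\cap f)\,C_f=2\sum_f w_fC_f .
\end{align*}
Both equalities use~\eqref{eq:weights}, and the second inequality is
Lemma~\ref{lem:star}.

In line~3 it suffices to try, for each port and each $h$, the $h$ largest
remaining flows at that port. The numbers $y_u$ have polynomial length because
they solve the nonsingular triangular system~\eqref{eq:weights}. The running time
is therefore polynomial.
\end{proof}

The algorithm \emph{fastest-core-scheduling} takes the coflows in non-decreasing
order of $T_f$ and inserts every flow of $f$ on core $1$ from time $r_f$. It uses
only one core, so its schedule is feasible for the indivisible problem.

\begin{lem}\label{lem:indiv}
Under fastest-core-scheduling, $C_f\le r_f+2\rho T_f$ for every coflow $f$.
\end{lem}
\begin{proof}
Let the flow $e=(i,j,f)$ finish at time $C$. For $p\in\{i,j\}$, let $H_p$ be the
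star of flows at port $p$ inserted up to and including $e$. Their coflows have
targets at most $T_f$. At every moment of $[r_f,C)$, either $e$ or another flow
of $H_i\cup H_j$ is transmitted at rate $s_1$. By Lemma~\ref{lem:target}(a),
\[
s_1(C-r_f)\le d(H_i)+d(H_j)\le 2S_mT_f .\qedhere
\]
\end{proof}

Multiply this bound by $w_f$ and sum over $f$. By~\eqref{eq:release} and
Lemma~\ref{lem:target}(b), the cost is at most $\OPT+4\rho\,\OPT$, which proves
the first theorem.

\begin{thm}\label{thm:indiv}
For indivisible coflows with arbitrary release times and preemption,
fastest-core-scheduling is a polynomial-time algorithm with approximation ratio
at most $4\rho+1\le4m+1$.
\end{thm}

\section{Approximation Algorithm for Divisible Coflow Scheduling}\label{sec:div}
To use cores of different speeds well, we want to place large flows first. The
danger is that a large flow with a late target blocks a small flow with an early
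target. Algorithm~\ref{alg:div} prevents this by delaying each coflow in
proportion to its target. All traffic sent before any time $C$ then has target at
most $C/6$, so Lemma~\ref{lem:target}(a) bounds its volume.

\begin{algorithm}[ht]
\caption{delayed-largest-first-scheduling}\label{alg:div}
\begin{algorithmic}[1]
\STATE compute the targets by Algorithm~\ref{alg:target}, and set
       $R_f\gets r_f+6T_f$ for all $f\in\mathcal F$
\FOR{each flow $e=(i,j,f)$, in non-increasing order of $d_e$}
\STATE insert $e$ from time $R_f$ on a core on which it finishes earliest
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:div}
Under Algorithm~\ref{alg:div}, $C_f\le 2R_f$ for every coflow $f$.
\end{lem}
\begin{proof}
Let the flow $e=(i,j,f)$ finish at time $C$. For $p\in\{i,j\}$, let $H_p$ consist
of the flows at port $p$, inserted up to and including $e$, whose coflows $g$
satisfy $R_g\le C$. This star contains $e$ and every earlier flow that uses port
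$p$ before time $C$. Put $h=\max\{|H_i|,|H_j|\}$. Then
\begin{equation}\label{eq:three}
d(H_i)\le \frac{S_hC}{6},\qquad d(H_j)\le \frac{S_hC}{6},\qquad
h\,d_e\le \frac{S_hC}{6}.
\end{equation}
The first two bounds follow from Lemma~\ref{lem:target}(a), because $R_g\le C$
implies $T_g\le C/6$. The third follows from them, because one of the two stars
has $h$ flows, each of size at least $d_e$.

Let $L_k$ be the total size of the flows of $H_i\cup H_j$ on core $k$. Within
$[R_f,C)$, earlier flows occupy port $i$ or port $j$ on core $k$ for a total time
of at most $L_k/s_k$. The rest of this interval has length at most $d_e/s_k$,
since otherwise $e$ would have finished before $C$ on core $k$. Hence
\begin{equation}\label{eq:core}
s_k(C-R_f)\le L_k+d_e\qquad\text{for every core } k .
\end{equation}
Summing~\eqref{eq:core} over $k=1,\dots,\min\{h,m\}$ and
applying~\eqref{eq:three} gives
\[
S_h(C-R_f)\le d(H_i)+d(H_j)+h\,d_e\le \frac{S_hC}{2}.
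\]
Therefore $C\le 2R_f$.
\end{proof}

By Lemma~\ref{lem:div}, the cost is at most
$2\sum_f w_fr_f+12\sum_f w_fT_f$. By~\eqref{eq:release} and
Lemma~\ref{lem:target}(b), this is at most $2\,\OPT+24\,\OPT$, which proves the
second theorem.

\begin{thm}\label{thm:div}
For divisible coflows with arbitrary release times and preemption,
Algorithm~\ref{alg:div} is a polynomial-time algorithm with approximation ratio
at most $26$.
\end{thm}

\subsection{An Extension for Non-preemptive Transmission}
The schedules of~\cite{Chen22} may interrupt flows, so
Theorems~\ref{thm:indiv} and~\ref{thm:div} already give its main result. A small
change to the last proof shows that interruptions are not needed.

\begin{thm}\label{thm:np}
For arbitrary release times, one can find in polynomial time a divisible schedule
of cost at most $42\,\OPT$ and an indivisible schedule of cost at most
$(40\rho+2)\,\OPT$, neither of which interrupts any flow.
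\end{thm}
\begin{proof}
In Algorithm~\ref{alg:div}, set $R_f=r_f+10T_f$. Give $e$ a single interval
$[t,t+d_e/s_k)$ with $t\ge R_f$ during which both of its ports are free on core
$k$. Choose $k$ and $t$ so that this interval ends as early as possible. Only
$R_f$ and the finishing times of earlier flows need to be tried for $t$.

Define $C$, $H_i$, $H_j$, $h$ and $L_k$ as in Lemma~\ref{lem:div}.
Then~\eqref{eq:three} holds with $10$ in place of $6$. On core $k$, every
starting time in $[R_f,\,C-d_e/s_k)$ is excluded by an overlap with an earlier
flow $e'\in H_i\cup H_j$ on that core. One such flow excludes an interval of
starting times of length $(d_{e'}+d_e)/s_k\le 2d_{e'}/s_k$.
So~\eqref{eq:core} holds with $2L_k$ in place of $L_k$, and the same summation
gives
\[
S_h(C-R_f)\le 2d(H_i)+2d(H_j)+h\,d_e\le S_hC/2 .
\]
Thus $C_f\le 2r_f+20T_f$, and the cost is at most $42\,\OPT$.

This bound on $C_f$ uses only property~(a) of the targets. Since
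$S_{|H|}\le\rho s_1$, the numbers $\rho T_f$ have property~(a) for the network
that consists of core $1$ alone. With these targets on that network, the same
procedure gives an indivisible schedule with $C_f\le 2r_f+20\rho T_f$. Its cost
is at most $(40\rho+2)\,\OPT$.
\end{proof}

\section{Results and Discussion}\label{sec:disc}
The explicit ratios in~\cite{Chen22} are $64m\gamma K$ for indivisible coflows
and $64K+32\gamma$ for divisible coflows. There $m$ is assumed to be large,
$\gamma=\log m/\log\log m>1$ and $K=\lceil\log_\gamma m\rceil\ge1$. These ratios
exceed $64m$ and $96$, respectively. Our theorems therefore imply both guarantees
together with their constants, and they hold for every $m\ge1$.

Table~\ref{tab:compare} lists what each proof needs for divisible coflows. Both
earlier proofs solve a linear program, use it to split the instance into makespan
problems, round and schedule each of these, and concatenate the results. The
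present proof consists of Lemmas~\ref{lem:star}, \ref{lem:target}
and~\ref{lem:div} and calls on no outside theorem. The method of~\cite{Chen26}
does have advantages: it also handles optical switches with reconfiguration
delays, and its ratio is below $26$ when $\tau\le3$.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
 & Chen~\cite{Chen22} & Chen~\cite{Chen26} & This paper\\
\hline
Lower bound & interval-indexed LP & interval-indexed LP & greedy charging of stars\\
Time groups & doubling intervals & doubling intervals & none\\
Choice of core & speed groups, LP rounding & iterative relaxation & earliest finish\\
Transmission & list scheduling & Birkhoff--von Neumann & fixed by the same step\\
Ratio & $64K+32\gamma$ & $8\min\{\tau,4\}$ & $26$\\
\hline
\end{tabular}
\caption{Three proofs for divisible coflows with release times and preemption.}
\label{tab:compare}
\end{table}

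\section{Concluding Remarks}\label{sec:concl}
Both guarantees of~\cite{Chen22} follow from one capacity bound: $h$ flows at a
common port cannot together be served faster than the $h$ fastest cores allow.
This bound yields target times whose weighted sum is at most twice the optimum,
and greedy insertion turns the targets into schedules. With preemption, the
resulting ratios are $26$ for divisible and $4m+1$ for indivisible coflows. We
chose the constants to keep the proofs short and do not claim that they are
tight.

\end{document}
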